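# Worst-case convergence rates of MCMC-FEM with Crank–Nicolson proposals for Bayesian inversion of log-normal diffusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Bayesian inversion of elliptic equations with log-normal coefficients, Hoang and Schwab proved that the independence sampler is geometrically ergodic, uniformly in the discretization, and that $M$ steps incur a root mean square sampling error $O(M^{-1/2})$. Their sampler is the case $\beta=1$ of the preconditioned Crank–Nicolson (pCN) algorithm with step size $\beta$. We determine how far the two results extend to $\beta<1$, under the same hypotheses and from the same initial law.

The first result extends to no $\beta<1$. In dimension $d\ge2$, the spectral gap vanishes whenever the coefficient is purely log-normal, its logarithm has full support, and the forward map is not identically zero. The second result extends exactly to $\beta\ge1/\sqrt2$. For smaller $\beta$, the sampling error is $O(M^{-\beta^2/(2-2\beta^2)})$ in root mean square and $O(M^{-\beta^2})$ in probability. One example, with a constant source and a single observation, attains both exponents for all $\beta<1/\sqrt2$, provided that the discretization is refined at some algebraic rate in $M$.

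## 1. Introduction

Let $K(\cdot,u)$ be a log-normal diffusion coefficient, parametrized by a sequence $u$ of independent standard normal variables with joint law $\gamma$. Let $P(\cdot,u)$ solve the homogeneous Dirichlet problem for $-\nabla\cdot(K\nabla P)=f$, and let $\mathcal G(u)\in\mathbb R^k$ consist of $k$ linear functionals of $P$. Data $\delta=\mathcal G(u)+\vartheta$ with noise $\vartheta\sim N(0,\Sigma)$, $\Sigma>0$, lead to the posterior measure
$$\frac{d\gamma^\delta}{d\gamma}\propto e^{-\Phi},\qquad \Phi(u)=\tfrac12(\delta-\mathcal G(u))^\top\Sigma^{-1}(\delta-\mathcal G(u)).\tag{1.1}$$
The task is to compute the posterior mean of a further linear functional $g=\ell(P)$.

Hoang and Schwab [10] retain $J$ parameters, use Finite Elements of mesh width $O(2^{-l})$, and run a Metropolis chain with proposals drawn from $\gamma$. They prove geometric ergodicity at a rate independent of $J$ and $l$ [10, Proposition 4.7]. They also bound the root mean square error after $M$ steps by
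$$C\,(M^{-1/2}+J^{-q}+2^{-l}),\tag{1.2}$$
where $q$ measures the decay of the expansion of the Gaussian field [10, Proposition 4.11].

Their proposal is the end point $\beta=1$ of the pCN family [5],
$$v=\rho u+\beta\xi,\quad \xi\sim\gamma,\quad\rho=\sqrt{1-\beta^2},\qquad \alpha(u,v)=1\wedge e^{\Phi(u)-\Phi(v)},\tag{1.3}$$
where $\alpha$ is the acceptance probability. Draws from the prior are rarely accepted when the data are informative, so computations normally use $\beta<1$. We ask for which $\beta$ the results of [10] survive. Put
$$\theta=\frac{\beta^2}{1-\beta^2},\qquad \sigma_1=\min\{\tfrac12,\beta^2\},\qquad \sigma_2=\min\{\tfrac12,\tfrac\theta2\}.\tag{1.4}$$
Under the hypotheses of [10] (Assumption 3.1 below), and from the initial law used there, the answers are as follows.

1. *Uniformity in the discretization of geometric ergodicity is lost for every $\beta<1$* (Theorem 3.2). This happens for every problem with $d\ge2$ and $\mathcal G\not\equiv0$ in which $\log K$ is Gaussian with full support, whatever the data and the noise level.
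2. *An algebraic rate always remains* (Theorem 4.1). After $n$ steps the total variation distance is $O(n^{-\theta})$. The mean absolute and root mean square sampling errors are $O(M^{-\sigma_1})$ and $O(M^{-\sigma_2})$, uniformly in $J$ and $l$.
3. *The exponent $\theta$, and for $\beta<1/\sqrt2$ the exponents $\sigma_1,\sigma_2$, are attained* by one example, whenever $J$ and $2^l$ grow at least like a power of the number of steps (Theorem 4.2). Hence (1.2) holds for all problems admitted in [10] if and only if $\beta\ge1/\sqrt2$.

Earlier convergence rates for pCN require regularity or shape conditions on $\Phi$. Hairer, Stuart and Vollmer [9] obtain a dimension-independent spectral gap from a lower bound on the acceptance probability in the tails and subexponential growth of the Lipschitz constant of $\Phi$. Gaps for classes of convex and quasiconvex potentials are proved in [2] and [12], and subgeometric Wasserstein rates for Hölder continuous potentials in [7]. The analysis of log-normal subsurface flow in [6] takes a mean square error of order $1/M$ as a hypothesis. The lower bounds of [3] concern growing numbers of observations, whereas our inverse problem is fixed. We are not aware of an earlier proof that the gap vanishes for log-normal diffusion, or of a sharp rate for pCN that needs only $0\le\Phi\in L^1(\gamma)$.

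The proofs use several known tools. Weak Poincaré inequalities come from [16] and were developed for MCMC in [1]. We derive one from Borell's noise stability theorem [4], in the spirit of the bounds for transitions between two sets in [14]. That vanishing acceptance probabilities exclude a gap is shown in [15] and [9, Proposition 2.16]. Layered coefficients are a standard device in homogenization [11].

Section 2 proves upper bounds for general potentials. Section 3 introduces the elliptic problem and shows that there is no spectral gap. Section 4 contains the error bounds for MCMC-FEM and the example. Appendices A and B complete the lower bounds and prove a Gaussian estimate. We write $\mathcal P^\nu$ and $\mathcal E^\nu$ for probability and expectation when the chain $(u^{(i)})_{i\ge0}$ starts from the law $\nu$, and $E_M[g]=M^{-1}\sum_{i=1}^Mg(u^{(i)})$. Constants $c,C>0$ never depend on $J$, $l$ or $M$.

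## 2. The pCN algorithm for unbounded potentials

Let $U\subset\mathbb R^{\mathbb N}$ be a Borel linear subspace with $\gamma(U)=1$, and let $0<\beta<1$.

**Assumption 2.1.** *The potential $\Phi:U\to[0,\infty)$ is measurable, and $\int\Phi\,d\gamma\le\Lambda$ for some $\Lambda>0$.*

Put $Z=\int e^{-\Phi}d\gamma$ and $\mu=Z^{-1}e^{-\Phi}\gamma$. By Jensen's inequality and $\Phi\ge0$,
$$e^{-\Lambda}\le Z\le1,\qquad \mu\le e^\Lambda\gamma,\qquad \alpha(u,v)\ge e^{-\Phi(v)}.\tag{2.1}$$
Let $Q$ be the proposal kernel in (1.3) and $p$ the Metropolis kernel. We write $\bar g=g-\mu(g)$, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mu)$. The kernel $p$ is $\mu$-reversible, with Dirichlet form
$$\mathcal D(g)=\langle g,g-pg\rangle=\frac1{2Z}\iint(g(u)-g(v))^2\big(e^{-\Phi(u)}\wedge e^{-\Phi(v)}\big)Q(u,dv)\gamma(du).\tag{2.2}$$
Its spectral gap is $\operatorname{gap}(p)=\inf\mathcal D(g)/\operatorname{Var}_\mu(g)$, the infimum being over nonconstant $g\in L^2(\mu)$.

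The spectrum of $p$ lies in $[0,1]$; see [17]. Indeed, on $L^2(\gamma)$ the operator $Q$ is the square of the self-adjoint operator with $\sqrt\rho$ in place of $\rho$. The minimum in (2.2) equals $\int_0^1\mathbf 1(e^{-\Phi(u)}>t)\mathbf 1(e^{-\Phi(v)}>t)\,dt$, and rejections contribute a nonnegative multiplication operator.

Let $\Psi(a)$ be the probability that a standard normal variable exceeds $a$. The next lemma is proved in Appendix B.

**Lemma 2.2.** *Let $b\in\mathbb R$ and $t\ge1$ satisfy $a:=\sqrt{2\theta\log t}+(b-2)/\rho\ge0$. If $\gamma(B)\ge1-\Psi(b)$, then*
$$\gamma\{u:\ Q(u,B)\le 1/(11t)\}\le e^{-a^2/2}.$$

For fixed $b$, the right side is $t^{-\theta+o(1)}$ as $t\to\infty$. For $b=2+\rho\kappa/\sqrt{2\theta}$ with $\kappa>0$, it is at most
$$\omega_\kappa(t):=t^{-\theta}e^{-\kappa\sqrt{\log t}}.$$
The second factor will let us include unbounded $g$ and the end point $\beta=1/\sqrt2$.

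**Lemma 2.3.** *Under Assumption 2.1, for every $\kappa>0$ there is $C=C(\beta,\Lambda,\kappa)\ge1$ such that, for all bounded $g$ and all $t\ge1$,*
$$\operatorname{Var}_\mu(g)\le C\big(t\,\mathcal D(g)+\omega_\kappa(t)\|g\|_\infty^2\big).$$

*Proof.* Let $b=2+\rho\kappa/\sqrt{2\theta}$, $\eta=\Psi(b)/3$ and $A=\{\Phi\le\Lambda/\eta\}$. Then $\gamma(A)\ge1-\eta$. Choose quantiles $c_-\le c_+$ with
$$\gamma(g<c_-)\le2\eta\le\gamma(g\le c_-),\qquad \gamma(g>c_+)\le2\eta\le\gamma(g\ge c_+).$$
The set $B=A\cap\{g\le c_+\}$ satisfies $\gamma(B)\ge1-\Psi(b)$. By (2.1),
$$2\mathcal D(g)\ge e^{-\Lambda/\eta}\int(g(u)-c_+)_+^2\,Q(u,B)\,\mu(du).$$
We distinguish whether $Q(u,B)>1/(11t)$ and apply Lemma 2.2. This gives
$$\int(g-c_+)_+^2\,d\mu\le22e^{\Lambda/\eta}t\,\mathcal D(g)+4e^\Lambda\omega_\kappa(t)\|g\|^2_\infty .$$
By symmetry, the same bound holds for $(c_--g)_+$.

The sets $B_-=A\cap\{g\le c_-\}$ and $B_+=A\cap\{g\ge c_+\}$ have $\gamma$-measure at least $\eta$. By Lemma 2.2 there is $c=c(\beta,\eta)>0$ such that $Q(\cdot,B_-)\ge c$ outside a set of $\gamma$-measure $\eta/2$. Restricting (2.2) to $B_+\times B_-$ therefore gives $(c_+-c_-)^2\le C\mathcal D(g)$. We conclude from
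$$|g-c_+|\le(g-c_+)_++(c_+-c_-)+(c_--g)_+ .\qquad\square$$

**Theorem 2.4.** *Let Assumption 2.1 hold. Let $\nu\le H\mu$ be a probability measure, and suppose that for some $L\ge0$*
$$\|g\|_{L^r(\gamma)}\le e^{Lr}\quad\text{for all }r\ge1.\tag{2.3}$$
*There is $C=C(\beta,\Lambda,L,H)$ such that, for all $n,M\ge1$,*
$$\|p^n\bar g\|^2_{L^2(\mu)}+\|p^n\bar g\|_{L^1(\mu)}+\|\nu p^n-\mu\|_{\rm TV}\le C\omega_1(n)\le Cn^{-\theta},\tag{2.4}$$
$$\big(\mathcal E^\nu|E_M[g]-\mu(g)|^r\big)^{1/r}\le CM^{-\sigma_r},\qquad r=1,2.\tag{2.5}$$
*If $\beta<1/\sqrt2$, then also*
$$\mathcal P^\nu\big(|E_M[g]-\mu(g)|>yM^{-\beta^2}\big)\le Cy^{-1-\theta},\qquad y\ge1.\tag{2.6}$$

*Proof.* Suppose first that $|g|\le1$, and put $v_n=\|p^n\bar g\|_{L^2(\mu)}^2$. Since $I-p^2\ge I-p$, Lemma 2.3 gives
$$v_n-v_{n+1}\ge\mathcal D(p^ng)\ge\frac{v_n-C\omega_\kappa(t)}{Ct}.$$
Hence $v_n\le e^{-n/(Ct)}+C\omega_\kappa(t)$. For $\log n\ge4$ take $t=ne^{-\sqrt{\log n}}\ge\sqrt n$. The first term decays faster than any power of $n$, and $\omega_\kappa(t)\le n^{-\theta}e^{(\theta-\kappa/\sqrt2)\sqrt{\log n}}$. As $\kappa$ is arbitrary, $v_n\le C_\kappa\omega_\kappa(n)$ for every $\kappa>0$.

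For general $g$, put $x=\sqrt{\log n}$ and $c_0=2L+\theta+1$. By (2.3) with $r=x+2$,
$$\int_{|g|>e^{c_0x}}g^2\,d\mu\le\exp\big(\Lambda-c_0x^2+L(x+2)^2\big)\le Cn^{-\theta-1}.$$
We apply the bounded case, with $\kappa=2c_0+1$, to $g\mathbf 1(|g|\le e^{c_0x})$. Since $p$ is a contraction, this bounds the first term in (2.4). For $|h|\le1$ it follows that
$$\langle p^n\bar g,h\rangle=\langle p^{\lceil n/2\rceil}\bar g,p^{\lfloor n/2\rfloor}\bar h\rangle\le C\omega_1(n),$$
which bounds the second term. The third is the case $g=d\nu/d\mu$ of the second, by reversibility.

For (2.5) and (2.6) we may take $\nu=\mu$, at the cost of a factor $H$. By (2.4),
$$\sum_{n=0}^{m-1}\langle\bar g,p^n\bar g\rangle\le Cm^{(1-\theta)_+}.\tag{2.7}$$
This includes $\theta=1$, because $\sum n^{-1}e^{-\sqrt{\log n}}<\infty$. Thus $\mathcal E^\mu|E_M[\bar g]|^2\le CM^{-\min\{1,\theta\}}$. This proves (2.5) for $r=2$, and also for $r=1$ when $\theta\ge1$.

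Let $\theta<1$, and write $\bar g=h+p^m\bar g$. On the spectrum of $p$ we have $(1-x^m)^2\sum_{n<M}x^n\le\sum_{n<m}x^n$. So (2.7) gives $\mathcal E^\mu|E_M[h]|^2\le Cm^{1-\theta}/M$, while (2.4) gives $\mathcal E^\mu|E_M[p^m\bar g]|\le Cm^{-\theta}$. For $z\ge1$ and $m=\lceil z\rceil$, Markov's inequality yields
$$\mathcal P^\mu(M|E_M[\bar g]|>z)\le CM\big(m^{1-\theta}z^{-2}+m^{-\theta}z^{-1}\big)\le CMz^{-1-\theta}.$$
Since $\rho^2(1+\theta)=1$, the choice $z=yM^{\rho^2}$ gives (2.6). Integration in $y$ gives the remaining case of (2.5). $\square$

## 3. Elliptic equations with log-normal coefficients

### 3.1. The forward problem and its discretization

Let $D\subset\mathbb R^d$ be a bounded convex polyhedron, and equip $V=H^1_0(D)$ with the norm $\|\nabla\cdot\|_{L^2}$. Let $P(\cdot,u)\in V$ solve
$$-\nabla\cdot(K(\cdot,u)\nabla P)=f,\qquad K(\cdot,u)=K_*+\exp\Big(\bar K+\sum_{j\ge1}u_j\psi_j\Big).\tag{3.1}$$
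For $\mathcal O_1,\dots,\mathcal O_k,\ell\in V^*$ put $\mathcal G=(\mathcal O_i(P))_{i\le k}$ and $g=\ell(P)$. The following collects Assumptions 3.1, 4.3 and 4.5 of [10].

**Assumption 3.1.** *We have $f\in L^2(D)$, $K_*\ge0$ and $K_*,\bar K,\psi_j\in W^{1,\infty}(D)$. The numbers $\bar b_j=\|\psi_j\|_{W^{1,\infty}}$ are summable, and $b_j=\|\psi_j\|_{L^\infty}\le Cj^{-1-q}$ for some $q>0$.*

We take $U=\{u:\sum b_j|u_j|<\infty\}$. Let $P^{J,l}$ be the Galerkin solution for the coefficient truncated after $J$ terms, with continuous piecewise linear elements on the $l$-th uniform refinement of a fixed triangulation. It determines $\mathcal G^{J,l}$, $g^{J,l}$, $\Phi^{J,l}$, the posterior $\gamma^{J,l,\delta}$ and the pCN kernel $p^{J,l}$. The exact problem is included as $J=l=\infty$.

By [10, (3.9), (4.17) and Lemma 4.4], both $\|P\|_V$ and $\|P^{J,l}\|_V$ are at most $Ce^{\sum b_j|u_j|}$, and
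$$\|P-P^{J,l}\|_V\le Ce^{5\sum b_j|u_j|}\Big(2^{-l}\big(1+\sum_{j\le J}\bar b_j|u_j|\big)+\sum_{j>J}b_j|u_j|\Big).$$
Also $\int e^{r\sum b_j|u_j|}d\gamma\le e^{Cr^2}$ for $r\ge1$, by [10, (4.19)]. The inequalities of Hölder and Minkowski give
$$\|P-P^{J,l}\|_{L^r(\gamma;V)}\le C_r(J^{-q}+2^{-l}),\qquad1\le r<\infty.\tag{3.2}$$
Moreover, $\Phi^{J,l}$ and $g^{J,l}$ satisfy Assumption 2.1 and (2.3) with $\Lambda$ and $L$ independent of $J,l$.

There are constants $c_1,c_2>0$ with $\Phi^{J,l}\le c_1+c_2e^{2\sum b_j|u_j|}$. The initial law of [10] is
$$d\bar\gamma\propto\exp\big(-c_2e^{2\sum b_j|u_j|}\big)d\gamma .\tag{3.3}$$
It satisfies $\bar\gamma\le H\gamma^{J,l,\delta}$ with $H$ independent of $J,l$.

### 3.2. Absence of a spectral gap

**Theorem 3.2.** *Let Assumption 3.1 hold with $d\ge2$ and $K_*=0$. Suppose that the closure of $\operatorname{span}\{\psi_j\}$ in $L^\infty(D)$ contains $C_c^\infty(D)$, and that $\mathcal G\not\equiv0$. Then, for all $\delta$, all $\Sigma>0$ and all $0<\beta<1$,*
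$$\operatorname{gap}(p)=0,\qquad\lim_{J,l\to\infty}\operatorname{gap}(p^{J,l})=0 .$$
*The limit holds even when $p^{J,l}$ is regarded as a kernel on $\mathbb R^J$. For these kernels on $\mathbb R^J$, there is no $\varrho<1$ such that*
$$\|(p^{J,l})^n(u,\cdot)-\gamma^{J,l,\delta}\|_{\rm TV}\le\varrho^n\mathcal V^{J,l}(u)\quad\text{for all }n,u\tag{3.4}$$
*holds for all large $J,l$ with functions $\mathcal V^{J,l}\in L^1(\gamma^{J,l,\delta})$.*

The chain sticks at coefficients which consist of a poorly conducting background crossed by thin, highly conducting layers. The layers carry the flux, so the misfit is moderate. A proposal raises the coefficient to the power $\rho<1$, up to a factor of order one. The layers are then too weak to matter, and the misfit becomes large.

**Proposition 3.3.** *Under the hypotheses of Theorem 3.2 there are finitely supported $u^n\in U$ such that $\sup_n|\mathcal G(u^n)|<\infty$ and*
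$$n^{-\rho}\,\mathcal G(\rho u^n+w)\to\mathcal G(w)\qquad\text{for all }\rho\in(0,1),\ w\in U.\tag{3.5}$$

*Proof.* For a bounded, uniformly positive function $a$, define a Hilbert norm on $V^*$ by
$$\|F\|_a^2=\sup_{0\ne v\in V}\frac{F(v)^2}{\int a|\nabla v|^2}=\sup_{v\in C_c^\infty(D)}\Big(2F(v)-\int a|\nabla v|^2\Big).\tag{3.6}$$
It decreases as $a$ increases. For $a=K(\cdot,u)$, the inner product of $f$ and $\mathcal O_i$ is $\mathcal O_i(P(\cdot,u))$.

*Step 1: the coefficient.* Fix $n\ge2$, and let $F$ range over $f,\mathcal O_1,\dots,\mathcal O_k$. By the Riesz representation and density, there are vector fields $X^F\in C_c^\infty(D)^d$ with
$$\|F+\nabla\cdot X^F\|_{V^*}\le n^{-1/2},\qquad\|X^F\|_{L^2}\le\|F\|_{V^*}+1 .$$
Choose $\zeta\in C_c^\infty(D)$ with values in $[0,1]$, equal to $1$ on their supports, and with $|\{\zeta<1\}|\le1/n$. Let $\chi\ge0$ be smooth and $1$-periodic, with mean $1$ and support in $(0,e^{-n})+\mathbb Z$. For $N\in\mathbb N$ put
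$$\chi_1(x)=\chi(Nx_2),\qquad\chi_i(x)=\chi(Nx_1)\quad(2\le i\le d).$$
Then $\partial_i\chi_i=0$; this is where $d\ge2$ is needed. Define
$$\tilde F(v)=\sum_i\int\chi_iX_i^F\,\partial_iv=-\int v\sum_i\chi_i\,\partial_iX_i^F .$$
As $N\to\infty$, each $\chi_i$ tends to $1$ weakly-$*$ in $L^\infty(D)$. The embedding $L^2(D)\subset V^*$ is compact, so $\tilde F\to-\nabla\cdot X^F$ in $V^*$. We fix $N$ so large that
$$\|F-\tilde F\|_{V^*}\le2n^{-1/2},\qquad\sum_i\int\chi_i(X_i^F)^2\le(\|F\|_{V^*}+2)^2,$$
$$\int_D(\chi_1+\chi_2)\le3|D|,\qquad|\{x\in D:\chi_1+\chi_2>0\}|\le3|D|e^{-n}.$$
Set
$$A_n=\zeta\,(n^{-1}+\chi_1+\chi_2)+1-\zeta .$$
Since $\log A_n\in C_c^\infty(D)$, there is a finitely supported $u^n$ with $\|\sum_ju^n_j\psi_j-\log A_n\|_{L^\infty}\le1/n$.

*Step 2: the observations are bounded.* We have $\chi_i\le A_n$ on the support of $X^F$. The Cauchy–Schwarz inequality thus gives $\|\tilde F\|_{A_n}\le\|F\|_{V^*}+2$. From $A_n\ge1/n$ we get $\|F-\tilde F\|_{A_n}\le2$. As $K(\cdot,u^n)\ge cA_n$, the norms $\|F\|_{K(\cdot,u^n)}$ are bounded in $n$. Hence so is $\mathcal G(u^n)$.

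*Step 3: the proposal.* Subadditivity of $t\mapsto t^\rho$ gives
$$0\le(nA_n)^\rho-1\le n^\rho\mathbf 1(\zeta<1)+n^\rho(\chi_1+\chi_2)^\rho .$$
By Hölder's inequality, the integral of the right side is at most $n^{\rho-1}+3|D|n^\rho e^{-(1-\rho)n}$, which tends to $0$.

Put $a=K(\cdot,w)$ and $a_n=n^\rho K(\cdot,\rho u^n+w)$. Because $K_*=0$, we obtain $a_n\ge e^{-1/n}a$ and $a_n\to a$ in $L^1(D)$. For every $F\in V^*$, the first fact gives $\limsup\|F\|_{a_n}\le\|F\|_a$. The second, with the last expression in (3.6), gives $\liminf\|F\|_{a_n}\ge\|F\|_a$. By polarization the inner products converge, and this is (3.5). $\square$

*Proof of Theorem 3.2.* The map $\mathcal G$ is continuous for the seminorm $\|u\|=\|\sum u_j\psi_j\|_{L^\infty}$. It is real analytic in any finite set of coordinates, since inversion of operators is analytic.

We first show that $\mathcal G(\beta\xi)\ne0$ for $\gamma$-almost every $\xi$. Choose a finitely supported $u^*$ with $\mathcal G(u^*)\ne0$. By continuity, the sets
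$$U_N=\{\xi:\ \mathcal G(u_1^*,\dots,u_N^*,\beta\xi_{N+1},\beta\xi_{N+2},\dots)\ne0\}$$
cover $U$. They do not depend on $\xi_1,\dots,\xi_N$. A nonzero analytic function on $\mathbb R^N$ vanishes only on a null set. By Fubini's theorem, $\mathcal G(\beta\xi)\ne0$ almost everywhere on each $U_N$.

Let $\bar\alpha(u)=\int\alpha(u,\rho u+\beta\xi)\,d\gamma(\xi)$. By Proposition 3.3, $\Phi(u^n)$ is bounded while $\Phi(\rho u^n+\beta\xi)\to\infty$ almost surely. Dominated convergence shows that $\bar\alpha(u^n)\to0$, and also that $\bar\alpha$ is continuous.

Every ball about a finitely supported point has positive $\gamma$-measure, because the tail of the series tends to zero and is independent of its head. So for each $\epsilon>0$ there is a set $T$ with $0<\gamma^\delta(T)\le1/2$ on which $\bar\alpha\le\epsilon$. Then
$$\mathcal D(\mathbf 1_T)\le\epsilon\gamma^\delta(T)\le2\epsilon\operatorname{Var}_{\gamma^\delta}(\mathbf 1_T),$$
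and $\operatorname{gap}(p)=0$.

By (2.2), the ratio $\mathcal D(\mathbf 1_T)/\operatorname{Var}(\mathbf 1_T)$ is continuous in $(\mathbf 1_T,e^{-\Phi})\in L^1(\gamma)^2$. Choose sets $T_J$ depending only on $u_1,\dots,u_J$, with $\gamma(T\triangle T_J)\to0$. By (3.2), the ratio for $T_J$ and $p^{J,l}$ is at most $3\epsilon$ for large $J,l$. This proves the limit.

Finally let $\epsilon<1/3$ and $h=\mathbf 1_{T_J}$. Jensen's inequality for the spectral measure gives
$$\langle\bar h,(p^{J,l})^n\bar h\rangle\ge(1-3\epsilon)^n\operatorname{Var}(h).$$
Under (3.4) the left side is $O(\varrho^n)$. Hence $\varrho\ge1-3\epsilon$ for every such $\epsilon$. $\square$

**Remark 3.4.** The span condition holds if $\sum u_j\psi_j$ is the restriction to $\bar D$ of a stationary field with positive spectral density. Indeed, a signed measure on $\bar D$ that annihilates all $\psi_j$ then has vanishing Fourier transform. The proof of $\operatorname{gap}(p)=0$ needs only almost sure uniform convergence of the series, not the summability or smoothness in Assumption 3.1. It therefore covers every Matérn field, including the exponential covariance.

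The hypothesis $K_*=0$ cannot simply be dropped. If $\inf K_*>0$, then $\Phi$ is bounded, and (2.2) gives $\operatorname{gap}(p)\ge(1-\rho)e^{-\sup\Phi}$.

## 4. The pCN Finite Element Method

### 4.1. Convergence of the algorithm

From now on, $\mathcal P^\nu$ and $\mathcal E^\nu$ refer to the chain with kernel $p^{J,l}$.

**Theorem 4.1.** *Let Assumption 3.1 hold, and let $0<\beta<1$ and $H\ge1$. There is $C$ such that, for all $J,l,M$ and all initial laws $\nu\le H\gamma^{J,l,\delta}$,*
$$\|\nu(p^{J,l})^M-\gamma^{J,l,\delta}\|_{\rm TV}\le CM^{-\theta},$$
$$\Big(\mathcal E^\nu\big|E_M[g^{J,l}]-\mathbb E^{\gamma^\delta}[g]\big|^r\Big)^{1/r}\le C\big(M^{-\sigma_r}+J^{-q}+2^{-l}\big),\qquad r=1,2 .$$
*In particular, (1.2) holds with $\nu=\bar\gamma$ whenever $\beta\ge1/\sqrt2$.*

*Proof.* Theorem 2.4 bounds the total variation distance and the sampling error, uniformly in $J,l$. We have $|e^{-\Phi}-e^{-\Phi^{J,l}}|\le|\Phi-\Phi^{J,l}|$, and all normalizing constants are at least $e^{-\Lambda}$. So (3.2) and Hölder's inequality give, as in [10],
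$$|\mathbb E^{\gamma^\delta}[g]-\mathbb E^{\gamma^{J,l,\delta}}[g^{J,l}]|\le C(J^{-q}+2^{-l}).\qquad\square$$

### 4.2. An extremal diffusion problem

Let $d\ge1$ and $s>3$, and let $D$ be any bounded convex polyhedron. We take $f=1$, $K_*=\bar K=0$ and $\ell(v)=\int_Dv$.

Let $P_0\in V$ solve $-\Delta P_0=1$. Quadratic barriers at supporting hyperplanes give $0\le P_0\le C\operatorname{dist}(\cdot,\partial D)$. By the interior gradient estimate, $P_0$ is Lipschitz. Put $t_*=\max P_0$ and $m(t)=|\{P_0>t\}|$. For continuous $\varphi$, testing the equation with $\int_0^{P_0}\varphi$ gives
$$\int_D\varphi(P_0)|\nabla P_0|^2\,dx=\int_0^{t_*}\varphi(t)m(t)\,dt.\tag{4.1}$$

Fix $\eta\in C_c^\infty(0,1)$ with $0\le\eta\le3$, and nonzero functions $0\le\varphi_i\in C_c^\infty(0,1)$, such that $\eta=i$ on the support of $\varphi_i$ for $i=1,2,3$. Transplant them affinely to the disjoint intervals $(t_*/(2j+2),\,t_*/(2j))$. Call the results $\eta_j$ and $\varphi_{j,i}$, and normalize the latter by $\int\varphi_{j,i}\,m\,dt=1$. Since $m\ge m(t_*/2)>0$ on these intervals,
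$$\|\eta_j'\|_{L^\infty}\le Cj^2,\qquad\|\varphi_{j,i}\|_{W^{1,\infty}}\le Cj^4 .$$
Define
$$\psi_j=-j^{-s}\,\eta_j\circ P_0 .$$
Then $b_j=3j^{-s}$ and $\bar b_j\le Cj^{2-s}$, so Assumption 3.1 holds with $q=s-1$.

Write $y_j=j^{-s}u_j$ and $k_u(t)=\exp\sum_jy_j\eta_j(t)$, so that $K=1/k_u(P_0)$. The solution of (3.1) is
$$P(x,u)=\int_0^{P_0(x)}k_u(t)\,dt,$$
because this function lies in $V$ and satisfies $K\nabla P=\nabla P_0$. Consequently
$$g(u)=\int_0^{t_*}k_u\,m\,dt\ge cj^{-2}e^{y_j}\qquad\text{for every }j.\tag{4.2}$$

Consider the functionals
$$\mathcal L_{j,i}(v)=\int_D\varphi_{j,i}(P_0)\nabla P_0\cdot\nabla v=\int_D\big(\varphi_{j,i}(P_0)-\varphi_{j,i}'(P_0)|\nabla P_0|^2\big)v .$$
By (4.1), $\mathcal L_{j,i}(P)=\exp(i\,y_j)$ for $i=1,2,3$. We use the single observation
$$\mathcal O=\sum_{j\ge1}j^{-6}\big(\mathcal L_{j,1}-2e^{-j}\mathcal L_{j,2}+e^{-2j}\mathcal L_{j,3}\big),$$
which is integration against a bounded function. The forward map is a sum of nonnegative terms:
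$$\mathcal G(u)=\sum_{j\ge1}G_j(y_j),\qquad G_j(y)=j^{-6}e^y(1-e^{y-j})^2.\tag{4.3}$$
Each $G_j$ vanishes at $y=j$. A high barrier separates this zero from the values of $y_j$ that are typical under the prior.

### 4.3. Lower bounds

**Theorem 4.2.** *Consider the problem of Section 4.2 with any $\delta\in\mathbb R$ and $\Sigma>0$. Fix $\epsilon_0>0$ and $H\ge1$. The following hold as $M\to\infty$, uniformly in $z\in\mathbb R$, in initial laws $\nu\le H\gamma^{J,l,\delta}$, and in discretizations with*
$$J^{-q}+2^{-l}\le M^{-\epsilon_0}.\tag{4.4}$$

*(i) If $0<\beta<1$, then $\|\bar\gamma(p^{J,l})^M-\gamma^{J,l,\delta}\|_{\rm TV}\ge M^{-\theta-o(1)}$.*

*(ii) If $0<\beta<1/\sqrt2$, then $\big(\mathcal E^\nu|E_M[g^{J,l}]-z|^r\big)^{1/r}\ge M^{-\sigma_r-o(1)}$ for $r=1,2$.*

*(iii) If $0<\beta<1/\sqrt2$, then $\mathcal P^\nu\big(|E_M[g^{J,l}]-z|\le M^{-\beta^2-\epsilon}\big)\to0$ for every $\epsilon>0$.*

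Thus (1.2) fails for $\beta<1/\sqrt2$. By (iii), the central limit theorem with normalization $\sqrt M$ also fails for the exact chain. Burn-in does not help, since the condition on $\nu$ is preserved by the chain and includes the stationary start.

In the proofs we abbreviate $\mu=\gamma^{J,l,\delta}$ and $p=p^{J,l}$. We call a quantity *negligible* if it is $O(M^{-N})$ for every $N$. All asymptotic statements are uniform in the sense of the theorem.

**Lemma 4.3.** *Fix $0<\beta<1$ and $\lambda>0$. Under (4.4), for large $M$ there are disjoint sets $T,B\subset U$ and a number $\phi=M^{-\lambda/\beta^2+o(1)}$ such that:*

*(a) $\mu(T)=M^{-\lambda+o(1)}$ and $\mu(B)\to1$;*

*(b) $\sup_{u\in B}p(u,T)\le\phi$ and $\int_Tp(u,T^c)\,d\mu=\int_{T^c}p(u,T)\,d\mu\le\phi$;*

*(c) $g^{J,l}-\mu(g^{J,l})\ge1$ on $T$, and $\bar\gamma(T)$ is negligible.*

*Proof.* Let $j$ be the least integer with $R:=j^{s+1}\ge\sqrt{2\lambda\log M}$. Then $e^{-R^2/2}=M^{-\lambda+o(1)}$ and $u_j=Ry_j/j$. Put
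$$E=\{|\mathcal G-\mathcal G^{J,l}|+|g-g^{J,l}|>1\},\qquad T=\{y_j\ge j-1\}\setminus E,\qquad B=\{y_j\le\sqrt j\}.$$
By (3.2), (4.4) and Markov's inequality, $\gamma(E)$ is negligible.

Suppose that $u\notin E$ and $\sqrt j<y_j<j-1$. Then (4.3) gives $\mathcal G^{J,l}(u)\ge j^{-6}e^{\sqrt j}/3-1$, so $\Phi^{J,l}(u)\ge e^{\sqrt j}$ for large $M$. Since $\log M=O(j^{2s+2})$, it follows that
$$\mu(U\setminus(T\cup B))\ \text{ is negligible}.\tag{4.5}$$

By (2.1), $\mu(T)\le e^\Lambda\Psi(R(1-1/j))=M^{-\lambda+o(1)}$. For the lower bound, consider the independent events
$$\{|y_j-j|\le e^{-j}\},\qquad\Big\{\sum_{i\ne j}G_i(y_i)\le2\int\mathcal G\,d\gamma\Big\}.$$
The first has $\gamma$-measure at least $ce^{-j-(R+1)^2/2}=M^{-\lambda+o(1)}$, and on it $G_j(y_j)\le1$. The second has $\gamma$-measure at least $1/2$. Their intersection, with $E$ removed, lies in $T$, and there $\Phi^{J,l}\le C$. Together with (4.5), this proves (a).

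A move from $B$ to $T$ requires $\beta\xi_j\ge R(1-j^{-1}-j^{-1/2})$. This has probability $M^{-\lambda/\beta^2+o(1)}$. Reversibility and (4.5) now give (b).

The first part of (c) follows from (4.2) and the boundedness of $\mu(g^{J,l})$. For the second, the density in (3.3) is at most $C\exp(-c_2e^{6(j-1)})$ on $T$. $\square$

*Proof of Theorem 4.2 (i).* Take $\lambda>\theta$. The law of the chain started from $\bar\gamma$ is at most $C\mu$ at all times. Hence
$$(\bar\gamma p^M)(T)\le\bar\gamma(T)+CM\phi=o(\mu(T)),$$
because $1-\lambda/\beta^2<-\lambda$. The total variation distance is therefore at least $M^{-\lambda+o(1)}$. Let $\lambda\downarrow\theta$. $\square$

Parts (ii) and (iii) are proved in Appendix A.

**Remark 4.4.** Choose $J^{-q}+2^{-l}\le\varepsilon$. By Theorem 4.1, a root mean square error $O(\varepsilon)$ is reached with
$$M=\big\lceil\varepsilon^{-\max\{2,\ 2(1-\beta^2)/\beta^2\}}\big\rceil$$
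forward solves. For $\beta<1/\sqrt2$, Theorem 4.2 (ii) shows that no smaller positive exponent suffices in the example. At $\beta=1/2$, for instance, the factor $\varepsilon^{-2}$ in the complexity analysis of [10] becomes $\varepsilon^{-6}$.

## 5. Concluding Remarks

Within the pCN family and the problem class of [10], discretization-independent geometric ergodicity is guaranteed only for $\beta=1$. The error bound (1.2) is guaranteed exactly for $\beta\ge1/\sqrt2$.

Randomizing the step size restores the gap in only one way. Suppose that $\beta$ is drawn independently at each step from a law $\varpi$ on $(0,1]$. The sequence in Proposition 3.3 does not depend on $\rho$. So if $\varpi(\{1\})=0$, the proof of Theorem 3.2 applies with $\bar\alpha$ averaged over $\varpi$. If $\varpi(\{1\})>0$, the minorization used in [10] gives $p^{J,l}(u,\cdot)\ge\varpi(\{1\})e^{-\Lambda}\gamma^{J,l,\delta}$. Under the hypotheses of Theorem 3.2, the randomized chain therefore has a gap if and only if it makes independence proposals with positive probability.

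The lower bounds are asymptotic and arise from rare parameter values. They do not predict the behaviour of short runs, or the limit $M\to\infty$ at a fixed discretization. Theorem 4.2 uses an expansion with disjoint supports. For a given Matérn prior as in Theorem 3.2, we have excluded a spectral gap and proved the rate $n^{-\theta}$, but have not determined the exact rate.

## 6. Appendix A: Proof of Theorem 4.2 (ii) and (iii)

Here $\theta<1$. We write $\bar g=g^{J,l}-\mu(g^{J,l})$ and $S_n=\sum_{i=1}^n\bar g(u^{(i)})$. As $z$ is arbitrary, it suffices to study $S_M-z$.

**Proof of (ii).** Fix $\lambda\in(\beta^2,\theta)$, and take $T,B,\phi$ from Lemma 4.3. Put
$$\tau=\lfloor\mu(T)/(4\phi)\rfloor=M^{\lambda/\theta+o(1)}.$$
Since $1-\theta<\rho^2<\lambda/\theta<1$, we have $M^{1-\theta}=o(\tau)$ and $\tau=o(M)$. Also $M\phi\to0$.

By (2.4), the function $W=\sum_{n=0}^M|p^n\bar g|$ satisfies $\mu(W)\le CM^{1-\theta}$. So $B'=B\cap\{W\le\tau/8\}$ has $\mu(B')\to1$. For $0\le i\le M/2$ and $\tau/2\le n\le\tau$, define the excursion events
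$$A_{i,n}=\{u^{(i)}\in B',\ \ u^{(i+1)},\dots,u^{(i+n)}\in T,\ \ u^{(i+n+1)}\in B'\}.$$

*Step 1: the probability of a given excursion.* The density $h_i=d(\nu p^i)/d\mu$ has mean $1$ and is at most $H$. Hence $\mu(h_i\ge1/2)\ge1/(2H)$. Let $\Lambda'=8H\Lambda e^\Lambda$ and
$$B_i=B'\cap\{h_i\ge1/2\}\cap\{\Phi^{J,l}\le\Lambda'\}.$$
For large $M$ we have $\mu(B_i)\ge1/(4H)$, and so $\gamma(B_i)\ge e^{-\Lambda}/(4H)$.

By (2.1), $F_i:=p(\cdot,B_i)\ge e^{-\Lambda'}Q(\cdot,B_i)$. We apply Lemma 2.2 with a fixed $b$. It yields $t=M^{\lambda/\theta+o(1)}$, independent of $i$, such that $F_i\ge c/t$ outside a set of $\mu$-measure at most $\mu(T)/4$. The Markov property and reversibility give
$$\mathcal P^\nu(A_{i,n})\ge\tfrac12\,\mathcal E^\mu\big[F_i(u^{(1)})F_i(u^{(n)})\,\mathbf 1(u^{(1)},\dots,u^{(n)}\in T)\big].$$
By Lemma 4.3 (b), the event in the indicator has probability at least $\mu(T)-n\phi\ge\frac34\mu(T)$. We remove the two events on which one of the factors $F_i$ is below $c/t$. This leaves probability at least $\mu(T)/4$, so
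$$\mathcal P^\nu(A_{i,n})\ge c\,\mu(T)\,t^{-2}.$$

*Step 2: the probability of some excursion.* Let $N$ count the events $A_{i,n}$ that occur. By Step 1,
$$\mathcal E^\nu N\ge cM\tau\mu(T)t^{-2}=M^{1-\lambda/\beta^2+o(1)}.$$
For each $i$, at most one $A_{i,n}$ occurs. Thus $N$ is at most the number of moves from $B$ to $T$ in $M$ steps. Each such move has conditional probability at most $\phi$, so $\mathcal E^\nu N^2\le M\phi+(M\phi)^2\le2M\phi$. By the Cauchy–Schwarz inequality,
$$\mathcal P^\nu(N\ge1)\ge\frac{(\mathcal E^\nu N)^2}{\mathcal E^\nu N^2}\ge M^{1-\lambda/\beta^2+o(1)}.$$

*Step 3: the effect on the sum.* Consider the martingale
$$Y_i=\mathcal E^\nu[S_M-z\mid u^{(0)},\dots,u^{(i)}]=S_i-z+\sum_{m=1}^{M-i}p^m\bar g(u^{(i)}),\qquad0\le i\le M.$$
On $A_{i,n}$, Lemma 4.3 (c) gives
$$Y_{i+n+1}-Y_i\ge n-W(u^{(i)})-W(u^{(i+n+1)})\ge\tau/4 .$$
So $\max_i|Y_i|\ge\tau/8$ whenever $N\ge1$. Doob's maximal inequality yields
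$$\mathcal E^\nu|S_M-z|^r\ge(\tau/8)^r\,\mathcal P^\nu(N\ge1)\ge M^{r\lambda/\theta+1-\lambda/\beta^2+o(1)}.$$
For $r=1$ let $\lambda\downarrow\beta^2$; the exponent tends to $1-\beta^2$. For $r=2$ let $\lambda\uparrow\theta$; it tends to $2-\theta$. Division by $M^r$ proves (ii). $\square$

**Proof of (iii).** Since $\mathcal P^\nu\le H\mathcal P^\mu$, we may take $\nu=\mu$. We may also decrease $\epsilon$, so that $2\epsilon+2\epsilon/\theta<\rho^2$. Put
$$N=\lceil M^\epsilon\rceil,\qquad m=\lceil M^{2\epsilon/\theta}\rceil,\qquad n=\lfloor M/N\rfloor-m .$$
In $\{1,\dots,M\}$ select $N$ blocks of length $n$, separated by gaps of length $m$. Let $X$ be the sum of $\bar g(u^{(i)})$ over these blocks. Then $\mathcal E^\mu|S_M-X|\le CNm$.

Let $\Delta$ be the difference of two independent copies of $S_n$, and put $x=\frac12\mathbb E|\Delta|$. Condition (4.4) also holds with $n$ in place of $M$, so (ii) gives $x\ge n^{\rho^2-o(1)}$. By (2.6), $\|\Delta\|_{L^r}\le Cn^{\rho^2}$ for $r=1+\theta/2$. With $w=\mathbb P(|\Delta|>x)$, Hölder's inequality gives $x\le\|\Delta\|_{L^r}w^{1-1/r}$. Hence $w\ge M^{-o(1)}$.

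Let $\varphi$ be the characteristic function of $S_n$. Consider two variables bounded by $1$, determined respectively by the chain up to some time and by the chain from $m$ steps later. By the Markov property and (2.4), their covariance is at most $Cm^{-\theta}$ in modulus. Splitting off one block at a time gives
$$|\mathcal E^\mu e^{\mathrm itX}-\varphi(t)^N|\le CNm^{-\theta}.$$

We now follow Esseen's proof [8] of the Kolmogorov–Rogozin inequality. It starts from the bound
$$\sup_z\mathbb P(|X-z|\le x)\le Cx\int_{-1/x}^{1/x}|\mathbb Ee^{\mathrm itX}|\,dt,$$
valid for every real random variable with an absolute constant $C$. Since $|\varphi(t)|^2=\mathbb E\cos t\Delta$, Jensen's inequality gives
$$|\varphi(t)|^N\le e^{-\frac N2\mathbb E(1-\cos t\Delta)}\le\mathbb E\big[e^{-\frac{Nw}2(1-\cos t\Delta)}\ \big|\ |\Delta|>x\big].$$
For $|y|>x$, the substitution $t\mapsto t/|y|$ and periodicity show that
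$$x\int_{-1/x}^{1/x}e^{-\frac{Nw}2(1-\cos ty)}dt\le C(Nw)^{-1/2}.$$
Combining these estimates,
$$\sup_z\mathcal P^\mu(|S_M-z|\le x/2)\le C\big((Nw)^{-1/2}+Nm^{-\theta}+Nm/x\big)\to0 .$$
Finally, $x/2\ge M^{(1-\epsilon)\rho^2-o(1)}\ge M^{1-\beta^2-\epsilon}$ for large $M$. This proves (iii). $\square$

## 7. Appendix B: Proof of Lemma 2.2

Let $X,\xi\sim\gamma$ be independent, and put $Y=\rho X+\beta\xi$. Borell's theorem [4], see also [13], states that Borel sets with $\gamma(T)\le\Psi(a)$ and $\gamma(T')\le\Psi(b)$ satisfy
$$\mathbb P(X\in T,\ Y\in T')\le\mathbb P(X_1>a,\ Y_1>b).$$
It passes from $\mathbb R^n$ to $\mathbb R^{\mathbb N}$ by approximation with cylinder sets.

Suppose that the lemma fails. Since $\Psi(a)\le e^{-a^2/2}$, there is then a set $T$ with $\gamma(T)=\Psi(a)$ on which $Q(\cdot,B)\le1/(11t)$. Taking $T'=B^c$ gives
$$\frac{\Psi(a)}{11t}\ge\mathbb P(X\in T,\ Y\in B)\ge\mathbb P(X_1>a,\ Y_1\le b)\ge\big(\Psi(a)-\Psi(a+1)\big)\,\Psi\Big(\frac{\rho(a+1)-b}\beta\Big).$$
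As $a\ge0$, we have $\Psi(a+1)\le e^{-1/2}\Psi(a)$. With $y=\sqrt{2\log t}$, the argument of the last factor equals $y-(2-\rho)/\beta\le y-1$. Integrating the normal density over $[y-1,y]$ gives $\Psi(y-1)\ge(2\pi e)^{-1/2}t^{-1}$. Therefore
$$\tfrac1{11}\ge(1-e^{-1/2})(2\pi e)^{-1/2}>0.095,$$
a contradiction. $\square$
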